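# Towards Optimal Cache-Free Federated Asynchronous Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffered asynchronous federated methods such as FADAS keep only a few model-sized vectors on the server. Their rates contain the term $\sigma_g/\sqrt{TM}$, where $\sigma_g$ measures data heterogeneity, $T$ is the number of rounds and $M$ is the buffer size. Caching one vector for each of the $N$ clients removes this term. This paper determines how much of it can be removed without a cache.

Let $b=\sigma_g^2/(M\varepsilon^2)$. We prove that every server storing $k$ bits per model coordinate needs $\Omega(\varepsilon^{-2}\min\{b,N/k\})$ rounds to find an $\varepsilon$-stationary point. We then show that two vectors and a participation-adaptive momentum coefficient reduce the cost of heterogeneity to $O(\varepsilon^{-2}N\ln(1+b/N))$ rounds. For servers that combine vectors linearly, with buffers of at least logarithmic size, this is optimal up to a constant, even if $N/100$ vectors may be stored.

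## 1 Introduction

Federated learning (FL) trains a shared model on data held by many clients (McMahan et al., 2017). To avoid waiting for stragglers, FedBuff (Nguyen et al., 2022) updates the model whenever $M$ client updates have accumulated. FADAS (Wang et al., 2024b) adds an AMSGrad server step and a learning rate that reacts to the delays in the buffer. For $L$-smooth objectives with initial gap $\mathcal F$, heterogeneity contributes $\sigma_g\sqrt{L\mathcal F/(TM)}$ to its bound on the squared gradient norm.

Delays affect only the lower-order terms of that bound, whereas heterogeneity affects the leading one. The authors of FADAS observe that CA²FL (Wang et al., 2024a) does better under heterogeneity, but relies on a server-side cache. Such a cache holds $N$ copies of the model, which is prohibitive for large models. Existing lower bounds allow unlimited memory, so they cannot tell whether the cache is needed. This leads to the following question:

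*How far can the heterogeneity term of FADAS be improved by a server that keeps no per-client cache?*

We study this question for clients that take one local step. Our contributions are as follows.

- We prove a *memory lower bound for arbitrary servers*. With $k$ bits per coordinate, the term $\sigma_g\sqrt{L\mathcal F/(TM)}$ cannot be improved before $T\approx MN^2L\mathcal F/(k^2\sigma_g^2)$. After that, the error is still $\Omega(NL\mathcal F/(kT))$, whatever the buffer size.
- We give a *two-vector method* that matches this bound up to logarithmic factors. FADAS computes one scalar per buffer from the delays. Computing it from the client identities instead turns the $T^{-1/2}$ heterogeneity term into $\tilde O(N/T)$.
- For servers that combine vectors linearly, we determine the *complexity up to a constant*, including the delay and noise terms. When $M\ge100\ln N$, storing $N/100$ vectors is no better than storing two. Storing $N+2$ vectors is polynomially better.

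## 2 Related Work

**Asynchronous FL and client variance reduction.** FedVARP (Jhunjhunwala et al., 2022), CA²FL and Ringleader ASGD (Maranjyan & Richtárik, 2025) keep a table of client updates. SCAFFOLD moves the table to the clients (Karimireddy et al., 2020). With momentum, its noiseless rate is $(1+N^{2/3}/M)L\mathcal F/T$ (Cheng et al., 2024). Other methods evaluate each sampled client at two models (Patel et al., 2022). The clients of FADAS keep no state and receive one model, and we retain both restrictions.

**Lower bounds for non-convex optimization.** Carmon et al. (2020) and Arjevani et al. (2023) settled the deterministic and stochastic complexities. For $N$ individually smooth components that the algorithm may select, Peng et al. (2026) proved that $\Theta(N+\sqrt N L\mathcal F/\varepsilon^2)$ gradients are needed. Drori & Shamir (2020) give bounds specific to SGD. Our instance borrows the hidden-chain idea of Carmon et al. We know of no earlier lower bound for this problem that depends on the server's memory.

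**Learning with bounded memory.** Memory lower bounds are known for sparse regression (Steinhardt & Duchi, 2015) and convex optimization (Marsden et al., 2022). The closest results concern solving random linear equations with limited memory (Sharan et al., 2019; OpenAI, 2026). There the learner cannot afford to store the equations. Here their coefficients are free, and the right-hand sides are what cannot be stored. Treating an oracle as a channel of bounded capacity follows Raginsky & Rakhlin (2011).

## 3 Preliminaries

**Buffered asynchronous FL.** We minimize $f=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$, where $f(0)-\inf f\le\mathcal F$. Throughout, $1\le M\le N/2$. In round $t$ the server publishes $x_t$, a set $\mathcal M_t$ of $M$ clients arrives, and the server receives

$$g_t=\frac1M\sum_{i\in\mathcal M_t}\nabla F_i(x_{t-\tau_t^i};\xi_t^i).$$

Up to scaling, this is the buffer of FADAS with one local step. The case $M=1$ describes a server that sees every update separately.

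The server also sees the identities and delays, which we call the *log*. After $T$ rounds it outputs $x_{T+1}$. It *reaches accuracy $\varepsilon$* if $\mathbb E\|\nabla f(x_{T+1})\|^2\le\varepsilon^2$. We write

$$b=\frac{\sigma_g^2}{M\varepsilon^2},$$

so the heterogeneity term of FADAS corresponds to $bL\mathcal F/\varepsilon^2$ rounds.

**Server memory.** In both models below, the server knows all problem parameters. The entire log and a random seed are stored for free.

- A *$k$-bit server* carries a state in $\{0,1\}^{kd}$ between rounds. Its model $x_t$ is any measurable function of the state, the earlier log and the seed. Its next state may also depend on $g_t$ and the current log. FADAS in single precision has $k=160$, counting its four vectors and a stored output.
- A *$k$-vector server* maintains subspaces $\mathcal V_t\subset\mathbb R^d$ of dimension at most $k$, with $\mathcal V_1=\{0\}$, $x_t\in\mathcal V_t$ and $\mathcal V_{t+1}\subset\mathcal V_t+\mathbb Rg_t$. Its choices may depend on the whole history. This model covers FedBuff, momentum and limited-memory quasi-Newton updates, but not coordinate-wise scaling.

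**Participation vectors.** Put $q=1/M-1/N$ and

$$a_t=q^{-1/2}\big(\mathbf 1_{\mathcal M_t}/M-\mathbf 1/N\big)\in\mathbb R^N.$$

This is a unit vector orthogonal to $\mathbf 1$. Let $P_0$ be the projection onto $\mathbf 1^\perp$. If $\mathcal M_t$ is uniform, symmetry gives

$$\mathbb Ea_t=0,\qquad \mathbb E\,a_ta_t^\top=P_0/(N-1).\tag{1}$$

## 4 Proposed Method: Participation-Adaptive Momentum

A momentum vector is a weighted sum of client gradients. Heterogeneity causes error because the clients receive unequal total weights. The server cannot reweight individual clients inside a buffer. It can, however, compute the imbalance $e\in\mathbb R^N$ from the log and choose the weight of the next buffer to reduce it.

> **Algorithm 1** (participation-adaptive momentum)
>
> **Input:** integers $n,S$ and the delay bound $\tau_{\max}$.
>
> Set $x=0$ and draw $S'$ uniformly from $\{0,\dots,S-1\}$. Repeat the following stage $S'$ times, then output $x$.
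>
> 1. Publish $x$ in each of the next $\tau_{\max}+2n$ rounds. Discard the first $\tau_{\max}$ buffers, and set $m=0$, $e=0$.
> 2. For the $s$-th remaining buffer $(g_t,a_t)$, set $\lambda=1/s$ if $s\le n$, and $\lambda=\frac14\langle e,e-a_t\rangle$ otherwise. Update $m\leftarrow(1-\lambda)m+\lambda g_t$ and $e\leftarrow(1-\lambda)e+\lambda a_t$.
> 3. Set $x\leftarrow x-m/L$.

The weight $\lambda$ can be negative when a buffer contains clients that are already over-represented. Besides $x$ and $m$, the method uses $O(N)$ scalars.

**Comparison with other weighting rules.** The rule for $\lambda$ is a damped line search, related to randomized Kaczmarz (Strohmer & Vershynin, 2009) and herding (Bach et al., 2012). Wang & Ji (2024) also derive weights from participation records. They use a separate weight for each client, to correct unequal participation rates.

## 5 Theoretical Analysis

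We work under the following assumptions of FADAS.

**Assumption 5.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 5.2 (Bounded Variance).** Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$. Moreover, $\frac1N\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

**Assumption 5.3 (Bounded Delay).** The delays form a fixed array with $0\le\tau_t^i\le\min\{\tau_{\max},t-1\}$.

**Assumption 5.4 (Uniform Arrivals).** Each $\mathcal M_t$ is a uniform $M$-subset of $[N]$, independent of the past and of $x_t$.

FADAS also assumes a bound $G$ on the stochastic gradients. Our upper bounds do not need it, and the instances we construct satisfy it with $G=O(\sigma+\sigma_g+\sqrt{L\mathcal F})$. Below, $c>0$ is a sufficiently small absolute constant.

### 5.1 Lower Bound for Arbitrary Servers

**Theorem 5.5.** *Let $k\ge1$, $\sigma>0$, $\varepsilon^2\le cL\mathcal F$ and*

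$$1\le T\le c\,\frac{L\mathcal F}{\varepsilon^2}\min\Big\{b,\frac Nk\Big\}.$$

*In every sufficiently large dimension, every $k$-bit server fails to reach accuracy $\varepsilon$ in $T$ rounds on some instance satisfying Assumptions 5.1–5.4. The instance has no delays, and its clients differ only by linear terms.*

The noise level $\sigma$ may be arbitrarily small. It affects only the required dimension. Solving for $\varepsilon$ gives a rate.

**Corollary 5.6.** *For $\sigma>0$ and all sufficiently large $d$, every $k$-bit server has worst-case error*

$$\mathbb E\|\nabla f(x_{T+1})\|^2=\Omega\Big(\min\Big\{L\mathcal F,\ \frac{\sigma_g\sqrt{L\mathcal F}}{\sqrt{TM}},\ \frac{NL\mathcal F}{kT}\Big\}\Big).$$

**Remark 5.7.** The middle term is the one in Corollary 5.7 of Wang et al. (2024b). It is at most the last term exactly when $T\le MN^2L\mathcal F/(k^2\sigma_g^2)$. In that range, no preconditioner, momentum scheme or learning-rate rule within this memory improves its order, apart from the trivial bound $O(L\mathcal F)$.

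### 5.2 Convergence Rate of Participation-Adaptive Momentum

Define

$$T_\star=\frac{L\mathcal F}{\varepsilon^2}\Big[1+\tau_{\max}+\frac{\sigma^2}{M\varepsilon^2}+N\ln\Big(1+\frac bN\Big)\Big].$$

**Theorem 5.8.** *Under Assumptions 5.1–5.4, let $\varepsilon^2\le L\mathcal F$ and choose*

$$S=\Big\lceil\frac{8L\mathcal F}{\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\max\Big\{1,\ \frac{10\sigma^2}{M\varepsilon^2},\ 4N\ln\Big(1+\frac bN\Big)\Big\}\Big\rceil.$$

*Algorithm 1 is a $2$-vector server that reaches accuracy $\varepsilon$ in $O(T_\star)$ rounds. A rounded version does so as an $O(\ln\Gamma)$-bit server, where $\Gamma=2+(L\mathcal F+\sigma^2+\sigma_g^2)/\varepsilon^2$.*

**Remark 5.9.** Since $N\ln(1+b/N)\le b$, the heterogeneity term is never worse in order than that of FADAS. For $b\gg N$ it becomes $\tilde O(NL\mathcal F/T)$. By Theorem 5.5, it is optimal up to a factor $O(\ln^2\Gamma)$ among all servers with the same memory.

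### 5.3 Exact Complexity for Vector Servers

**Theorem 5.10.** *Let $100\ln N\le M\le N/2$, $2\le k\le N/100$, $b\le e^N$ and $\varepsilon^2\le cL\mathcal F$. The least number of rounds in which a $k$-vector server reaches accuracy $\varepsilon$ on all instances satisfying Assumptions 5.1–5.4, in all dimensions, is $\Theta(T_\star)$.*

*The last term of $T_\star$ is necessary even without noise or delays, for clients that differ only by linear terms.*

The next statement confirms that memory causes this cost. It combines gradient disaggregation (Lam et al., 2021) with SVRG (Reddi et al., 2016), and we claim no novelty for it.

**Proposition 5.11.** *Let $\sigma=\tau_{\max}=0$, $\varepsilon^2\le L\mathcal F$ and $\iota=\ln(2NL\mathcal F/\varepsilon^2)$. An $(N+2)$-vector server reaches accuracy $\varepsilon$ in $O(\iota N+\iota N^{2/3}L\mathcal F/\varepsilon^2)$ rounds. If the clients differ only by linear terms, $O(\iota N+L\mathcal F/\varepsilon^2)$ rounds suffice.*

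**Comparison to cached methods.** On our instances, a full cache pays about $N$ rounds once. When $b\ge N$, a server with $N/100$ vectors pays $\Omega(N)$ rounds for each of $\Theta(L\mathcal F/\varepsilon^2)$ descent steps. The linear speedup in $M$ then disappears, since $M$ enters the heterogeneity term only through a logarithm.

## 6 Conclusion

Without a cache, the heterogeneity term of FADAS is optimal until each descent step costs about $N$ rounds, up to logarithmic factors. Beyond that point, one participation-dependent scalar per buffer gives essentially all of the possible improvement.

Our lower bounds are high-dimensional and concern stateless clients with one local step. For arbitrary $k$-bit servers with large $k$, we have not closed the gap between $N/k$ and $N$.

## A Lower Bound Analysis for Arbitrary Servers

**The hard objective.** We force the server to locate $J$ hidden vectors in succession. All of them lie in one block of coordinates, so a single table of client offsets masks them all.

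Fix smooth functions with the following properties.

- $\Psi,\Phi:[0,\infty)\to[0,1]$ equal $1$ on $[0,1/4]$. They vanish on $[1/2,\infty)$ and $[6,\infty)$ respectively, and have strictly negative derivative in between.
- $\beta:\mathbb R\to[0,1]$ is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$.
- $R$ is convex, vanishes on $[0,2]$, and has $R'=1$ on $[3,\infty)$.

Let $\chi(s)=(1-|s|)_+$ and $\alpha=1/(24\max\{1,\|\beta'\|_\infty,\|\Phi'\|_\infty,\|\Psi'\|_\infty\})$.

Write $x=(\ell,y,z_1,\dots,z_J)\in\mathbb R\times\mathbb R^D\times(\mathbb R^{D'})^J$. The parameters are *targets* $u_j\in\mathbb R^D$ and unit *keys* $v_j\in\mathbb R^{D'}$. For $1\le j\le J$ put

$$\rho_j=\|y-u_j\|,\qquad r_j=\|z_j-v_j\|,\qquad p_j=\Psi(r_j).$$

Set $p_j=1$ for $j\le0$ and $p_j=0$ for $j>J$. Define

$$W_j=p_{j-1}\big[\Phi(\rho_j)+\Psi(\rho_j)\Phi(r_j)\big]+p_j\Phi(r_{j-1}),$$

omitting the last term when $j=1$, and

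$$H(x)=\int_0^\ell\Big(\frac12-\sum_{j\in\mathbb Z}\chi(s-j)p_j\Big)ds-\alpha\sum_{j=1}^J\beta(\ell-j+1)W_j+R(\|y\|)+\sum_{j=1}^JR(\|z_j\|).$$

Informally, holding key $j-1$ exposes a gradient towards target $j$, and reaching target $j$ exposes key $j$.

Let $H^{[j]}$ be $H$ with $p_i$ replaced by $0$ for all $i\ge j$. The definition gives two facts.

- **(F1)** If $r_i>1/2$ for all $i\ge j$, then $H=H^{[j]}$ near $x$.
- **(F2)** $H^{[j]}$ involves only $u_1,\dots,u_j$ and $v_1,\dots,v_j$. The key $v_j$ enters only through $\Psi(\rho_j)\Phi(r_j)$, which vanishes with its gradient when $\rho_j\ge1/2$.

**The clients.** Let $L_0,\gamma$ be the constants of Lemma D.1, and set

$$\kappa=\frac{2\varepsilon}\gamma,\qquad J=\Big\lfloor\frac{L\mathcal F}{2L_0\kappa^2}\Big\rfloor,\qquad A=\frac{\sigma_g}{2\kappa},\qquad B=A^2q.$$

For small $c$ we have $J\ge2$ and $J=\Theta(L\mathcal F/\varepsilon^2)$. Also $\gamma^2b/32\le B\le b$.

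Given $Z\in\mathbb R^{N\times D}$ with rows $Z_i$ and row average $\bar Z$, let

$$H_i(x)=H(x)+A\langle Z_i-\bar Z,y\rangle,\qquad F_i(x)=\frac{L_0\kappa^2}{L}H_i\Big(\frac{Lx}{L_0\kappa}\Big).$$

Call the instance *valid* if all $u_j$ and $Z_i$ have norm at most $3/2$. By Lemma D.1, a valid instance has the required smoothness, gap and heterogeneity, and $\|\nabla F_i\|=O(\sqrt{L\mathcal F}+\sigma_g)$. Moreover,

$$p_J=0\quad\Longrightarrow\quad\|\nabla f\|\ge2\varepsilon.\tag{2}$$

Rescaling preserves both server models, so we work with the $H_i$. The offsets add $\sqrt B\,Z^\top a_t$ to the $y$-block of $g_t$.

Finally, define the *frontier* by $j_1=1$ and

$$j_{t+1}=j_t+\mathbb 1\{j_t\le J,\ \|y_t-u_{j_t}\|<1/2\}.$$

**Proof of Theorem 5.5.** Take $D'=20J(T+1)$ and $D=d-1-JD'$. We let $d\to\infty$ with everything else fixed, so we may assume $d\le2D$.

Draw all $u_j$ and $Z_i$ from $\mathcal N(0,I_D/D)$ and the keys uniformly from the sphere, all independently. The instance is valid with probability $1-o(1)$. Delays are zero. Each stochastic gradient has added noise in the $(\ell,z)$-block, uniform on the ball of radius $\sigma/\kappa$. Let $\nu_t$ be its buffer average.

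**Censoring.** Consider the run in which round $t$ uses $H^{[j_t]}$ in place of $H$. By (F2), the event $\{j_t\le i\}$, and $x_t$ on that event, are determined without reading $v_i$.

For a fixed $z$, the inequality $\|z-v_i\|\le1/2$ forces $z\ne0$ and $\langle v_i,z/\|z\|\rangle^2\ge3/4$. By Markov's inequality this has probability at most $4/(3D')$. Hence, with probability at least $14/15$, every $x_t$ with $t\le T+1$ has $r_i>1/2$ for all $i\ge j_t$.

On this event the censored and true runs coincide, by (F1). If also $j_{T+1}\le J$, the output has $p_J=0$. We will show that in the censored run

$$\Pr(j_{T+1}=J+1)\le1/4.\tag{3}$$

**Resampling the offsets.** Let $u=(u_1,\dots,u_J)$, and let $\Xi$ consist of the seed and the keys. Put

$$\Sigma_t=(\Xi,\mathcal M_1,\dots,\mathcal M_{t-1},\text{server state at round }t,\ j_t).$$

The tuple $(\Xi,\mathcal M_{<t},u)$ is independent of $Z$. The remaining entries take at most $2^{kd}(J+1)$ values. Therefore

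$$I(Z;\Sigma_t,u)\le kd\ln2+\ln(J+1).\tag{4}$$

Let $\mu_t(\cdot\mid\Sigma_t,u)$ be the conditional law of $Z$ in the censored run. Define a *resampled run* by the same rules, except that round $t$ uses a matrix $Z^t$ freshly drawn from $\mu_t(\cdot\mid\Sigma_t,u)$.

In both runs, $\Sigma_{t+1}$ is the same function of $\Sigma_t$, $u$, the current matrix and the independent pair $(\mathcal M_t,\nu_t)$. By induction, $(\Sigma_t,u,Z^t)$ has the law of the original $(\Sigma_t,u,Z)$. So (4) holds for $Z^t$, and it suffices to prove (3) for the resampled run.

Let $\Pi=(\Xi,(\mathcal M_t,g_t,j_{t+1})_{t\le T})$ be its full transcript. The prefix $\Pi_{<t}$ determines $\Sigma_t$. The set $\mathcal M_t$ is independent of $(\Pi_{<t},u)$, and $j_{t+1}-j_t$ is one bit. With $h$ denoting differential entropy, the chain rule gives

$$I(u;\Pi)\le\sum_{t=1}^T\Big[\ln2+\underbrace{h(g_t\mid\Pi_{<t},\mathcal M_t)}_{I_1}-\underbrace{h(g_t\mid\Pi_{<t},\mathcal M_t,u)}_{I_2}\Big].$$

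In the rest of this proof, $O(1)$ denotes a quantity bounded independently of $D$.

**Bounding $I_1$.** The $y$-block of $g_t$ is $\nabla_yH^{[j_t]}(x_t)+\sqrt B\,(Z^t)^\top a_t$. The first summand has norm at most $2$. The vector $a_t$ is centered and independent of the other variables, so the cross term has mean zero. Since $Z^t$ has the prior as its marginal law, this block has second moment at most $B+4$.

The other block has dimension and norm bounded independently of $D$. Gaussians maximize entropy for a given second moment, so

$$I_1\le\frac D2\ln\frac{2\pi e(B+4)}D+O(1).$$

**Bounding $I_2$.** Given $(\Pi_{<t},\mathcal M_t,u)$, the vector $\nabla H^{[j_t]}(x_t)$ is fixed. The matrix $Z^t$ has law $\mu_t(\cdot\mid\Sigma_t,u)$, and $\nu_t$ is independent of it. Thus

$$I_2=\frac D2\ln\frac{2\pi eB}D-I\big((Z^t)^\top a_t;\Sigma_t,u\mid a_t\big)+h(\nu_t).$$

The last term is finite and independent of $D$. By Lemma D.2 and (4), the mutual information is at most $kd\ln2/(N-1)+O(1)$.

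**Merging pieces.** Using $d\le2D$ and $N\ge2$,

$$I(u;\Pi)\le TD\Big(\frac2B+\frac{3k}N\Big)+O(1).$$

Let $\hat u_j$ be the $y$-block of the query at which the frontier leaves $j$, or $0$ if there is none. It is a function of $\Pi$. If $j_{T+1}=J+1$, then the event $E=\{\|\hat u_j-u_j\|<1/2\text{ for all }j\}$ occurs.

Among balls of a given radius, the centered one has the largest Gaussian measure. If $u$ and $\Pi$ were independent, $E$ would therefore have probability at most $\Pr(\chi_D^2<D/4)^J\le e^{-DJ/4}$. Data processing for relative entropy gives

$$\Pr(E)\le\frac{I(u;\Pi)+\ln2}{DJ/4}\le\frac{8T}{JB}+\frac{12Tk}{JN}+o(1).$$

For small $c$ and large $d$, this proves (3).

With probability at least $1-\frac14-\frac1{15}-o(1)\ge\frac12$, the instance is valid and the true output has $p_J=0$. Some fixed valid instance thus has $p_J=0$ with probability at least $1/2$. On it, (2) gives $\mathbb E\|\nabla f(x_{T+1})\|^2\ge2\varepsilon^2$. ∎

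## B Convergence Analysis

**Proof of Theorem 5.8.** Fix a stage and condition on its model $x$. By Assumption 5.3, every retained buffer is evaluated at $x$. At each moment $m=\sum_s\omega_sg_s$ and $e=\sum_s\omega_sa_s$, where the weights sum to one and depend only on the arrival sets. Hence

$$m-\nabla f(x)=\underbrace{\sqrt q\sum_ie_i\big(\nabla F_i(x)-\nabla f(x)\big)}_{I_1}+\underbrace{\sum_s\omega_s\nu_s}_{I_2},$$

where $\nu_s$ is the sampling noise of buffer $s$. The two terms are uncorrelated.

**Bounding $I_1$.** Put $X=\|e\|^2$. After the first $n$ buffers, $X\le1$ and $\mathbb EX=1/n$. In a later step, $X\le1$ implies $\|e-a_t\|\le2$, and so

$$X'=X-8\lambda^2+\lambda^2\|e-a_t\|^2\le X-4\lambda^2.\tag{5}$$

In particular, $X\le1$ persists. By (1), conditionally on the past,

$$\mathbb E\lambda=\frac X4,\qquad\mathbb E\lambda^2=\frac1{16}\Big(X^2+\frac X{N-1}\Big).\tag{6}$$

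Thus $\mathbb EX'\le(1-\frac1{4N})X$, and at the end of the stage $\mathbb EX\le e^{-n/(4N)}/n$.

The law of $e$ is permutation invariant and $e\perp\mathbf 1$, so $\mathbb E\,ee^\top=(\mathbb EX)P_0/(N-1)$. It follows that

$$\mathbb E\|I_1\|^2\le\frac{qN}{N-1}\sigma_g^2\,\mathbb EX\le\frac{\sigma_g^2}{Mn}e^{-n/(4N)}\le\frac{\varepsilon^2}4.$$

The last step uses $ne^{n/(4N)}\ge4(N+b)\ln(1+b/N)\ge4b$.

**Bounding $I_2$.** Put $Y=\sum_s\omega_s^2$, so that $Y'=(1-\lambda)^2Y+\lambda^2$. By (6), $\mathbb E(1-\lambda)^2\le1$. Together with (5), this makes $Y+X/4$ a supermartingale during the last $n$ buffers. Its initial mean is $5/(4n)$, so

$$\mathbb E\|I_2\|^2\le\frac{\sigma^2}M\mathbb EY\le\frac{5\sigma^2}{4Mn}\le\frac{\varepsilon^2}8.$$

**Merging pieces.** Smoothness gives

$$f(x-m/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|m-\nabla f(x)\|^2}{2L}.$$

Sum this over $S$ stages. Whenever each estimate has mean squared error at most $\varepsilon^2/2$, the output satisfies

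$$\mathbb E\|\nabla f\|^2\le2L\mathcal F/S+\varepsilon^2/2\le3\varepsilon^2/4.\tag{7}$$

Our error is at most $3\varepsilon^2/8$. The number of rounds is at most $S(\tau_{\max}+2n)=O(T_\star)$.

**Finite precision.** Let $\delta=\varepsilon/(40n)$, and round $m$ after each update to the lattice $(\delta/\sqrt d)\mathbb Z^d$. Then $Lx$ also stays in this lattice. Each rounding error has norm at most $\delta$. It is later multiplied by a product of factors $1-\lambda$ whose second moment is at most one. The total rounding error in a stage thus has $L^2$ norm at most $\varepsilon/20$. Since $(\sqrt{3/8}+1/20)^2<1/2$, inequality (7) still holds.

We have $n,S=O(\Gamma)$. By (7), each stage has $\mathbb E\|\nabla f(x)\|^2\le S\varepsilon^2$. Also $X\le1$ and $\mathbb EY\le5/4$ at all times. Consequently $\mathbb E\|m\|^2=O(\Gamma\varepsilon^2)$ and $\mathbb E\|Lx\|^2=O(\Gamma^3\varepsilon^2)$ throughout.

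There are $O(\Gamma^2)$ updates. For a large constant $C$, Markov's inequality shows that all these vectors have norm at most $C\Gamma^3\varepsilon$, except with probability $1/(8\Gamma)$. On overflow the server outputs $0$. Since $\|\nabla f(0)\|^2\le2L\mathcal F$, this adds at most $\varepsilon^2/4$ to (7). By volume comparison the ball contains $\Gamma^{O(d)}$ lattice points, so $O(d\ln\Gamma)$ bits suffice. ∎

**Proof of Proposition 5.11.** Publish a fixed model $\tilde x$ repeatedly. We have $\mathbb E\,\mathbf 1_{\mathcal M_t}\mathbf 1_{\mathcal M_t}^\top\succeq\frac M{2N}I$ and $\|\mathbf 1_{\mathcal M_t}\|^2=M$. If the span of the indicators seen so far has codimension $r$, the next one therefore leaves it with probability at least $r/(2N)$. After $t$ rounds the expected codimension is at most $Ne^{-t/(2N)}$. At full rank, the server solves for all $\nabla F_i(\tilde x)$.

Allow $O(\iota N)$ rounds for each such decoding, and output $0$ if any decoding fails. Over $O(L\mathcal F/\varepsilon^2)$ decodings, failures add at most $\varepsilon^2/2$ to the error.

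If the clients differ by linear terms, one decoding reveals all offsets. Every later round then gives an exact gradient, and gradient descent finishes the task.

In general, let $r=\lceil N^{1/3}\rceil$ and decode at the current model every $r$ steps. For each step, let $m$ be the average over $r^2$ rounds of

$$g_t-\frac1M\sum_{i\in\mathcal M_t}\nabla F_i(\tilde x)+\nabla f(\tilde x).$$

Its mean squared error is at most $L^2\|x-\tilde x\|^2/r^2$. The step $x'=x-m/(2L)$ satisfies

$$f(x')\le f(x)-\frac{\|\nabla f(x)\|^2}{4L}+\frac{\|m-\nabla f(x)\|^2}{4L}-\frac L2\|x'-x\|^2.$$

Between two decodings, $\sum\|x-\tilde x\|^2\le r^2\sum\|x'-x\|^2$, so the last term absorbs the errors in expectation. A uniformly chosen iterate among $S$ steps has error at most $4L\mathcal F/S$. Take $S$ to be the least multiple of $r$ above $8L\mathcal F/\varepsilon^2$. The cost is $(S/r)\cdot O(\iota N+r^3)$ rounds, and the server stores only the table, $x$ and $m$. ∎

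## C Lower Bound Analysis for Vector Servers

**Proof of Theorem 5.10.** Theorem 5.8 gives the upper bound. For the lower bound, it suffices to obtain each term of $T_\star$ on a separate instance.

**The heterogeneity term.** Assume $b>0$. Use the instance of Appendix A without noise or delays. Take $D'=1$, $v_j=1$, and orthonormal vectors $u_1,\dots,u_J,Z_1,\dots,Z_N$.

Put $j_0=0$. By induction, every vector of $\mathcal V_t$ satisfies

$$z_i=0\ \text{ for }i\ge j_t,\qquad y\in\operatorname{span}(u_1,\dots,u_{j_{t-1}})+\{Z^\top w:w\perp\mathbf 1\}.\tag{8}$$

Indeed, (F1) then applies at $x_t$. By (F2), the $z_i$-derivative vanishes for $i>j_t$, and also for $i=j_t$ unless the frontier advances. The $y$-gradient of $H$ is a combination of $y_t,u_1,\dots,u_{j_t}$.

Fix $j\le J$, and let $t_j$ be the first round with frontier $j$. Condition on the history up to $t_j\le T$. Define

$$\pi(x)=(\langle y,u_j\rangle,\ Zy)\in\mathbb R\times\mathbb R^N,\qquad e_0=(1,0).$$

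By (8), $\pi\mathcal V_{t_j}\subset\{0\}\times\mathbf 1^\perp$. In a round that has frontier $j$ and does not advance it, $\rho_j\ge1/2$ and

$$\pi(g_t)\in\mathbb R\,\pi(x_t)+(\theta_t,\sqrt B\,a_t),\qquad\theta_t=\alpha\,\beta(\ell-j+1)\,p_{j-1}\frac{\Phi'(\rho_j)}{\rho_j}.$$

Here $|\theta_t|\le1$, and $\theta_t$ is determined before $\mathcal M_t$ is drawn. Since $x_t\in\mathcal V_t$, Lemma D.3 applies to $V_s=\pi\mathcal V_{t_j+s}$. We freeze this sequence at the round whose query advances the frontier, or when the run ends.

An advancing query satisfies $\|\pi(x_t)-e_0\|\le\|y_t-u_j\|<1/2$. Take $n$ from Lemma D.3, and call $j$ *fast* if its advancing query occurs by round $\min\{T,t_j+n\}$. The lemma shows that each $j$ is fast with probability at most $0.02$.

Suppose $T<(n+1)J/2$. Then $j_{T+1}=J+1$ requires more than $J/2$ fast indices, which has probability at most $0.04$. Otherwise (8) gives $z_J=0$, hence $p_J=0$, at the output. By (2), the server fails. Finally, $B\ge\gamma^2b/32$ and concavity of the logarithm give $n+1=\Omega(N\ln(1+b/N))$.

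**The delay term.** Use the same objective with $A=0$ and $\tau_t^i=\min\{\tau_{\max},t-1\}$. By (F1) and (F2), the largest index of a nonzero $z$-block in $\nabla H(x)$ exceeds that in $x$ by at most one. After the first increase, each further one takes at least $\tau_{\max}+1$ rounds. Reaching $z_J\ne0$ therefore needs $(J-1)(\tau_{\max}+1)$ rounds.

**The noise term.** Theorem 1 of Arjevani et al. (2023) concerns zero-respecting algorithms, whose queries are supported on coordinates appearing in earlier answers. For $\varepsilon^2\le cL\mathcal F$, it states that they need $\Omega(L\mathcal F\sigma^2/\varepsilon^4)$ stochastic gradients in the worst case to achieve $\mathbb E\|\nabla f\|\le\varepsilon$. With identical clients, a vector server is such an algorithm with $MT+1$ queries. Hence $T=\Omega(L\mathcal F\sigma^2/(M\varepsilon^4))$. ∎

## D Supporting Lemmas

**Lemma D.1 (Properties of the objective).** *There are absolute constants $L_0$ and $\gamma\in(0,1/2]$ such that:*

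1. *$H$ is $L_0$-smooth, $H(0)=0$ and $H\ge-2J$.*
2. *For $H$ and every $H^{[j]}$, the $y$-gradient has norm at most $2$ and the full gradient has norm $O(\sqrt J)$.*
3. *If all $\|u_j\|\le3/2$, then $\|\nabla H(x)\|\ge\gamma$ whenever $p_J=0$.*

*Proof.* Each radial profile is constant near zero and has bounded first and second derivatives. The corresponding function of a vector thus has bounded gradient and Hessian, uniformly in the dimension.

On a slab $j-1\le\ell\le j$, the function $H$ is a function of $(\ell,y,z_{j-1},z_j)$ plus separate functions of the other blocks. Each piece has bounded first and second derivatives, and $H$ is $C^1$ across slabs. This gives smoothness and the $O(\sqrt J)$ bound. At most one $W_j$ is active, so $\|\nabla_yH\|\le1+\alpha(\|\Phi'\|_\infty+\|\Psi'\|_\infty)\le2$. The same reasoning applies to $H^{[j]}$.

The integrand in $H$ equals $-1/2$ for $s\le0$, is always at least $-1/2$, and equals $1/2$ for $s\ge J+1$. Since $0\le W_j\le3$, we get $H\ge-(J+1)/2-3\alpha\ge-2J$.

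For part 3, note that $\partial_\ell H=-1/2$ if $\ell\le0$, and $\partial_\ell H=1/2$ if $\ell\ge J$ and $p_J=0$. It remains to treat $\ell=j-1+\vartheta$ with $1\le j\le J$ and $\vartheta\in[0,1]$. There

$$\Big|\partial_\ell H-\Big(\frac12-(1-\vartheta)p_{j-1}-\vartheta p_j\Big)\Big|\le\frac18.\tag{9}$$

Consider moving $z_i$ radially away from $v_i$, or $y$ radially away from $u_j$. Every term of $H$ has nonnegative derivative in this direction. For the $R$ term, this holds because it is active only at norm above $2$. If the distance is at least $5$, the block has norm at least $3.5$, and the $R$ term alone contributes at least $(3.5-1.5)/(3.5+1.5)=0.4$.

Suppose there were a sequence of such points with $\nabla H\to0$, where $J$, the dimensions and the parameters may vary. Pass to a subsequence along which $\vartheta$ and the relevant distances converge, allowing the limit $\infty$. For any of these distances $r$, the previous paragraph gives:

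- (a) If the coefficient of $-\Psi(r)$ stays bounded away from zero, then $\Psi(r)$ tends to $0$ or $1$.
- (b) If the coefficient of $-\Phi(r)$ stays bounded away from zero, then $\lim r\le1/4$.

From now on we refer to limiting values. Either $j=1$ and $p_{j-1}=1$, or the integral gives $-p_{j-1}$ a coefficient of at least $1/2$. So $p_{j-1}\in\{0,1\}$ by (a), and (9) forces $\vartheta\ge3/8$.

The integral gives $-p_j$ the coefficient $\vartheta^2/2$, so $p_j\in\{0,1\}$ as well. Now (9) forces $p_j\ne p_{j-1}$ and $\vartheta\in[3/8,5/8]$, where $\beta=1$.

If $(p_{j-1},p_j)=(0,1)$, then (b) applied to $p_j\Phi(r_{j-1})$ gives $p_{j-1}=1$. If $(p_{j-1},p_j)=(1,0)$, then (b) gives $\rho_j\le1/4$, so $\Psi(\rho_j)=1$. A second use of (b) then gives $p_j=1$. Both cases are contradictions. ∎

**Lemma D.2 (Information about one buffer).** *Let $Z\in\mathbb R^{N\times D}$ have i.i.d. centered Gaussian entries, and let $W$ be any random variable. If $a$ is a uniform participation vector independent of $(Z,W)$, then*

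$$I(Z^\top a;W\mid a)\le\frac{I(Z;W)}{N-1}.$$

*Proof.* We use the entropy form of the geometric Brascamp–Lieb inequality (see Carlen & Cordero-Erausquin, 2009). Let $\mathsf G$ be a standard Gaussian measure. If orthogonal projections $P_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iP_i\preceq I$, then every law $\mu$ satisfies

$$\sum_ic_i\,\mathrm{KL}(P_i\mu\,\|\,P_i\mathsf G)\le\mathrm{KL}(\mu\,\|\,\mathsf G).$$

We recall the argument. Relative entropy is the integral of relative Fisher information along the Ornstein–Uhlenbeck flow, and this flow commutes with projections. The score of a projected law is the conditional expectation of the projected score. Jensen's inequality and $\sum_ic_i\|P_iv\|^2\le\|v\|^2$ give the claim.

After rescaling $Z$, apply this to its law given $W$. Use the projections $Z\mapsto aa^\top Z$ with weights $(N-1)\Pr(a)$, which are admissible by (1). Then average over $W$. ∎

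**Lemma D.3 (Small subspaces learn slowly).** *Let $100\ln N\le M\le N/2$, $0<B\le e^N$ and $n=\lfloor\frac N8\ln(1+\frac B{100N})\rfloor$. Let $V_s\subset\mathbb R\times\mathbf 1^\perp$ be adapted random subspaces of dimension at most $N/100$, with*

$$V_0\subset\{0\}\times\mathbf 1^\perp,\qquad V_s\subset V_{s-1}+\mathbb R\,(\theta_s,\sqrt B\,a_s).$$

*Assume that $\theta_s\in[-1,1]$ is determined by the past, and that $a_s$ is a uniform participation vector independent of the past. With probability at least $0.98$, $\operatorname{dist}(e_0,V_s)^2\ge1/2$ for all $s\le n$.*

*Proof.* First fix a subspace $U\subset\mathbf 1^\perp$ of dimension at most $N/100$. Let $X\in\{0,1\}^N$ have independent entries with mean $M/N$, and put $\upsilon^2=M(1-M/N)\ge M/2$. The function $\|P_UX\|$ is convex and $1$-Lipschitz. Its second moment is at most $\upsilon^2/100$, so its median is below $0.15\upsilon$.

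Talagrand's inequality (Ledoux, 2001, Corollary 4.10) states that such a function of independent $[0,1]$ variables deviates from its median by $t$ with probability at most $4e^{-t^2/4}$. The event $\sum_iX_i=M$ has probability at least $1/(N+1)$, and conditionally on it $P_0X/\upsilon$ has the law of $a_s$. Taking $t=0.7\upsilon$ gives

$$\Pr\big(\|P_Ua_s\|^2>3/4\big)\le4(N+1)e^{-M/17}\le8N^{-4}.\tag{10}$$

We now construct $w_s$ with $(1,-w_s)\perp V_s$, starting from $w_0=0$. Let $U$ be the projection of $V_{s-1}$ onto the second factor. Put $w=P_Uw_{s-1}$ and $a^\perp=a_s-P_Ua_s$.

Call step $s$ *bad* if $\|a^\perp\|^2<1/4$. Otherwise define

$$w_s=w+\Big(\frac{\theta_s}{\sqrt B}-\langle a_s,w\rangle\Big)\frac{a^\perp}{\|a^\perp\|^2}.$$

Then $(1,-w_s)$ is orthogonal to $V_{s-1}$ and to $(\theta_s,\sqrt B\,a_s)$, and hence to $V_s$. Stop updating at the first bad step, or once $\|w_s\|>1$.

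Since $w\perp a^\perp$, each step increases $\|w_s\|^2$ by at most $4(\theta_s/\sqrt B-\langle a_s,w\rangle)^2$. By (1),

$$\mathbb E\|w_s\|^2\le\Big(1+\frac4{N-1}\Big)\mathbb E\|w_{s-1}\|^2+\frac4B.$$

Therefore $\mathbb E\|w_n\|^2\le\frac NB(e^{8n/N}-1)\le0.01$, so the norm exceeds $1$ with probability at most $0.01$. As $n\le N^2$ and $N>100$, inequality (10) bounds the probability of a bad step by $0.01$.

Outside these two events, $\operatorname{dist}(e_0,V_s)^2\ge1/(1+\|w_s\|^2)\ge1/2$ for every $s\le n$. ∎
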